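# The price of irreversibility in contracts with experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Pęski (2011) show that a decision maker who must protect herself against uninformed experts cannot obtain the first-best payoff from informed ones if a dismissed expert cannot be rehired, even as the discount factor tends to 1. We ask how much she must lose and which contract she should offer. We work in their model of deterministic contracts, with finitely many states and bounded payoffs. We assume that the default action is optimal under some belief, and that the largest possible gain from advice is the same at every history.

We find the limit of the smallest worst-case loss in closed form, for every level of required protection. It depends only on this largest gain and on the expert's outside option. No screening is needed to attain the limit. A single wage rule, which the expert may quit at any time, pays him a rising share of the surplus and then a fixed salary whose unpaid part accumulates as arrears.

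## 1. Introduction

Empirical tests are poor instruments for identifying experts. For a large class of tests that accept truthful forecasts, a forecaster who knows nothing can also secure acceptance (see Foster and Vohra (1998), Sandroni (2003), Olszewski and Sandroni (2008), and Shmaya (2008)). Olszewski and Pęski (2011), henceforth OP, observe that a decision maker may not need to identify the expert in order to benefit from him. They call a menu of contracts $\varepsilon$ *first best* if she never loses more than $\varepsilon$ relative to acting alone, and obtains from every informed expert all but $\varepsilon$ of the value of his information. Such menus exist for every $\varepsilon>0$ when payoffs are not discounted. They also exist for discount factors near 1, provided that the expert can be laid off and recalled.

The exception is the case of discounting and *irreversible* contracts, in which a separation is final. OP prove that the loss then stays above some positive number, however patient the parties are. They do not determine that number, or say what the decision maker should do instead. To our knowledge, the subsequent literature has not taken up either question. We answer both in the limit as the discount factor tends to 1.

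We assume finitely many states, bounded payoffs, and a default action that is optimal under some belief. Let $c>0$ be the expert's outside option per period. Let $M>c$ be the largest gain that advice can bring in one period, assumed to be the same at every history. Define $k>0$ and $\rho$ by

$$k-\ln(1+k)=\frac cM,\qquad \rho=\frac{c\,(M-c)}{c+Mk}.$$

We show that the infimum of those $\varepsilon$ for which an $\varepsilon$ first best menu of irreversible contracts exists converges to

$$\varepsilon^*=\rho\left(\frac{c}{c+\rho}\right)^{M/(M-c)}.$$

If the decision maker insists on never doing worse than she would alone, the limit is $\rho$. We also find the limit for every intermediate level of protection. The optimization is over all menus of deterministic history-dependent contracts, and the worst case is over all stochastic processes.

The difficulty is that a valuable expert may have to be kept through a long spell in which his advice is useless. The decision maker cannot pay for all of this spell, because an uninformed expert can imitate it. The expert must therefore finance it, in exchange for a reward if he eventually becomes useful. But the same reward can be collected by an expert who knew from the start that he would earn it. Large rewards give away surplus, and small rewards make valuable experts quit.

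An asymptotically optimal contract has two phases. In the first, the expert receives his outside option and a share of the surplus. The share *rises* whenever his performance is less than perfect. In the second, he is owed the salary $c+\rho$, payable only out of the benefits he generates. Whatever is not paid is carried forward with interest, and is forfeited if he leaves. He reports nothing except his forecast for the current period. If the decision maker tolerates any positive loss, all wages can be taken to be nonnegative.

Our criterion is a form of minimax regret, as in Bergemann and Schlag (2008). The closest work in that tradition is Guo and Shmaya (2025). Their regulator's regret is the sum of a firm's rent and an inefficiency, and a price cap balances the two. The same decomposition leads to a cap here. Their problem is static, whereas our agent knows an arbitrary stochastic process and decides when to stop, and our principal faces a constraint on every sample path. Chassang (2013) constructs prior-free dynamic contracts with limited liability that approximate simple benchmarks such as linear contracts. Our problem is to find the best benchmark and to prove that no menu improves on it. Section 5.1 discusses earlier uses of our techniques.

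## 2. Model

The model is that of OP, with a finite set of states $S$. In period $t=1,2,\dots$, a decision maker chooses an action from a compact metric space $A$, and then observes the state $s_t\in S$. The state is drawn from a distribution $p_t$, which may depend in any way on earlier states. An informed expert knows the process $p=(p_t)$, and every process is a possible type. Neither the decision maker nor an uninformed expert knows anything about $p$.

**Contracts**

An irreversible contract specifies, as functions of the observed states and forecasts, when the relationship ends and what wage $w_t$ is paid in each period until then. While employed, the expert announces a forecast $f_t\in\Delta S$ before each action. Afterwards, he receives no wage and earns the outside option $c>0$ (denoted by $\overline w$ in OP). As in OP, contracts use no external lottery. We assume that the discounted sum of wages converges on every path.

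A menu is any set of irreversible contracts that includes the option of never working. A *choice* of the expert consists of a contract from the menu and a forecast for every history of states. It determines a stopping time $\tau\in\{0,1,\dots,\infty\}$, the number of periods he works.

A contract has *limited liability* if wages are nonnegative. A menu has *free exit* if, together with any contract, it contains every contract obtained by ending the relationship earlier according to some history-dependent rule.

**Action choice**

While the expert is employed, the decision maker takes a best reply to his forecast. Afterwards, she takes a default action. Her utility $u_t(a,s)$ is continuous in $a$ and may depend on earlier states. It is normalized so that the default action always yields 0. We write $u_t$ for the utility realized in period $t$ by following the forecast.

**Payoffs**

Both parties have the discount factor $\delta\in(0,1)$. Let $d_t=(1-\delta)\delta^{t-1}$. The total surplus, the expert's *rent* (his payoff in excess of the outside option), and the decision maker's payoff are

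$$X=\sum_{t\le\tau}d_t(u_t-c),\qquad Y=\sum_{t\le\tau}d_t(w_t-c),\qquad U=X-Y.$$

## 3. Problem

Let $\mu_t=\max_{a}E^{p_t}u_t(a,s_t)\ge0$ be the expected gain from a truthful forecast. It is determined by the first $t-1$ states. The first-best payoff under irreversible contracts, denoted by $U^{*,ir}(p)$ in OP, is

$$V(p)=\sup_\tau E^p\sum_{t\le\tau}d_t(\mu_t-c),$$

where the supremum is over stopping times.

A choice is $\lambda$ *incentive compatible* for type $p$ if no other choice raises $E^pY$ by more than $\lambda$. A menu has *regret at most* $r$ if, for some $\lambda>0$, every $\lambda$ incentive compatible choice of every type $p$ satisfies
$$E^pU\ge V(p)-r.$$
A menu is $\sigma$*-safe* if $U\ge-\sigma$ for every choice and every sequence of states. It is $\varepsilon$ *first best* ("irreversibly $\varepsilon$ first best" in OP) if it is $\varepsilon$-safe and has regret at most $\varepsilon$.

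For $\sigma\in[0,\infty]$, define

$$L_\delta(\sigma)=\inf\{\varepsilon>0:\ \text{some }\sigma\text{-safe menu is }\varepsilon\text{ first best}\}.$$

Thus, $L_\delta(\infty)$ is the threshold for OP's criterion, and smaller values of $\sigma$ describe a decision maker who demands additional protection. Proposition 4 of OP gives conditions under which $\liminf_{\delta\to1}L_\delta(\infty)>0$.

**Assumption 1.** There are constants $B\ge M>c$ such that $-B\le u_t(a,s)\le M$ for all histories, actions, and states.

**Assumption 2.** At every history:

**(a)** there are an action $a_t^*$ and a state $s_t^*$ such that $u_t(a_t^*,s_t^*)=M$;

**(b)** there is a distribution $p_t^0$ to which the default action is a best reply.

If the same decision problem is repeated in every period, we take $M=\max u$. The assumptions then say only that advice can be worth more than it costs, and that the default action is optimal under some belief.

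Write $g=M-c$, and define $k$, $\rho$, and $\varepsilon^*$ as in the introduction. Then $0<\varepsilon^*<\rho<g$, and

$$\frac g\rho=1+\frac{Mk}{c},\qquad \frac{g(c+\rho)}{M\rho}=1+k. \tag{3.1}$$

Let

$$F(r)=c+r-(c+\rho)\left(\frac r\rho\right)^{g/M}\quad\text{for }0\le r\le\rho, \tag{3.2}$$

and let $F(r)=0$ for $r>\rho$. By (3.1), $F'(r)=1-(1+k)(\rho/r)^{c/M}<0$ on $(0,\rho)$. So $F$ decreases strictly from $c$ to $0$ on $[0,\rho]$, and $F^{-1}$ will denote its inverse on that interval. The unique fixed point of $F$ is $\varepsilon^*$.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\lim_{\delta\to1}L_\delta(\sigma)=\begin{cases}F^{-1}(\sigma)&\text{if }0\le\sigma\le\varepsilon^*,\\ \varepsilon^*&\text{if }\sigma\ge\varepsilon^*.\end{cases}$$

*In particular, $L_\delta(0)\to\rho$ and $L_\delta(\infty)\to\varepsilon^*$. The limit is unchanged if menus must have free exit. If $\sigma>0$, it is also unchanged if they must in addition have limited liability.*

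As an illustration, repeat indefinitely the example in Section 5 of OP. A correct guess of a binary state yields 6, an incorrect guess yields $-12$, abstaining yields 0, and $c=1$. First-best payoffs range from 0 to 5. The formulas give $\varepsilon^*\approx0.430$ and $\rho\approx0.969$. The size of the penalty for a wrong guess does not enter either number.

Proposition 1 combines a construction, given in Section 4, with an impossibility result, given in Section 5. All formal proofs are in the appendix.

## 4. Second-best contracts

We first describe how to divide a flow of surplus that never falls below $-c$. We then adapt the division to realized utilities, which may be negative.

**The sharing rule**

Measure time by the discounted weight of the past, so that period $t$ occupies the interval $(z_{t-1},z_t]$, where $z_t=1-\delta^t$. Identify a sequence $x=(x_t)$ in $[-c,g]$ with the step function equal to $x_t$ on this interval.

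Fix $r\in(0,\rho]$. The expert has an account with balance $b(z)$, where $b(0)=r$. Let $\beta(z)=b(z)/(1-z)$ be the balance per unit of remaining time. His rent is drawn from the account at the rate $y=-b'$, where

$$y=\begin{cases}\beta x/g&\text{if }\beta<\rho,\\ \min\{x,\rho\}&\text{if }\beta=\rho,\\ x&\text{if }\beta>\rho.\end{cases} \tag{4.1}$$

Write $b_t=b(z_t)$, and let $y_t=(b_{t-1}-b_t)/d_t$ be the average of $y$ in period $t$.

The first phase lasts as long as $\beta<\rho$. The expert's share $\beta/g$ starts at $r/g$, stays constant when $x=g$, and rises otherwise. Once $\beta$ reaches $\rho$, it never falls below $\rho$ again. From then on, the expert is owed $c+\rho$ per unit of time, and $b-\rho(1-z)$ is the present value of his arrears. While there are arrears, he receives the entire benefit $x+c$. His claim resembles cumulative preferred stock, with the decision maker holding the common stock. If $r=\rho$, there is no first phase.

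**Wages**

Let

$$G_t=\sum_{n\le t}d_nu_n,\qquad K_t=\max_{0\le n\le t}G_n,\qquad D_t=K_t-G_t.$$

Credit the expert with the benefit $v_t=(K_t-K_{t-1})/d_t\in[0,M]$, and apply the sharing rule to $x_t=v_t-c$. Put $\theta=(1-\delta)^{1/4}$. We consider two wage rules.

- Under the *limited-liability rule*, $w_t=(1-\theta)(c+y_t)+\theta v_t$. The expert is dismissed after the first period in which $D_t>B\theta$.
- Under the *indemnity rule*, $w_t=(1-\theta)(c+y_t)+\theta v_t+(u_t-v_t)$. The expert is never dismissed.

In both cases, he may leave after any history. Each rule therefore defines a menu with free exit.

**Proposition 2.** *Suppose that Assumption 1 holds, and let $r\in[\varepsilon^*,\rho]$. For every $\delta<1$, both menus have regret at most $r+32B\theta$. The indemnity menu is $F(r)$-safe. The limited-liability menu has nonnegative wages and is $(F(r)+2B\theta)$-safe.*

To see the idea, suppose that realized utilities equal their expectations. Regret is the sum of the expert's rent and the surplus lost by stopping at the wrong time. His rent to date is $r-b$. It is therefore enough that the surplus lost by a wrong decision never exceed the current balance $b$.

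Consider first an expert who stays too long. From any point on, the decision maker can lose at most $(1-z)F(r)$. If $r\ge\varepsilon^*$, this is at most $b$.

Consider next an expert who leaves too early. He bears some or all of the cost of waiting and can gain at most $b$, so he may reject a socially valuable prospect. The main step of the proof shows that no prospect he rejects is worth more than $b\,h(\beta)$, where

$$h(\beta)=\min\left\{1,\ \int_{\min\{\beta,g\}}^{g}\frac{c\,(g-s)}{s^2(s+c)}\,ds\right\}. \tag{4.2}$$

The integral applies when the expert bears the full cost of waiting, and $\rho$ is the point at which it equals 1. Below $\rho$, full exposure would make him too eager to quit, so the decision maker must share the cost. The largest total subsidy that this requires is $F(r)$.

## 5. The lower bound

No menu improves on this trade-off in the limit. This is so even if contracts can impose unbounded penalties, forbid exit, or be tailored to the entire process announced by the expert.

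**Proposition 3.** *Suppose that Assumptions 1 and 2 hold, $r>0$, and $0\le\sigma<F(r)$. There is a $\overline\delta<1$ such that for every $\delta\in(\overline\delta,1)$, no $\sigma$-safe menu has regret at most $r$.*

The argument starts with a cap. If some contract paid a rent above $r$ on even one sequence of states, an expert who foresaw that sequence would collect it. Hence $Y\le r$ on every path, while safety gives $Y\le X+\sigma$.

Now consider an expert who is useless until a breakthrough, and perfectly useful afterwards. At first, breakthroughs arrive just fast enough to cover the social cost of waiting. Later, they arrive just fast enough to compensate an expert who bears that cost and whose reward is capped. We arrange that a short wait produces no expected surplus, and that a long wait produces more than $r$ but leaves the expert with a negative expected rent. No fixed deadline is then both acceptable to the expert and good enough for the decision maker.

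This does not yet prove the proposition, because a contract can use the states themselves as a lottery. It can offer a short and well-paid engagement after some realizations, as compensation for a long and badly paid one after others. We show that such a lottery is exploited by another type, who knows that it will turn out favorably and is otherwise almost identical. This type must be offered a more generous lottery, which is exploited by a third type, and so on. After a number of steps that does not depend on $\delta$, the rent exceeds the cap.

**Remark 1.** If $c\to0$ with $g$ fixed, then $k\sim\sqrt{2c/g}$, and so

$$\rho\sim\sqrt{cg/2},\qquad \varepsilon^*\sim c.$$

When the expert is cheap, complete protection thus costs far more than his entire outside option. Accepting a possible loss of order $c$ lowers regret from order $\sqrt c$ to order $c$.

**Remark 2.** Proposition 3 concerns the contracts allowed by OP. It does not cover external lotteries whose outcomes no type of expert can foresee. Also, OP's criterion bounds the loss to an uninformed expert by the same $\varepsilon$ as the regret. If that requirement is dropped, Proposition 3 still restricts menus with regret below $\varepsilon^*$, but we do not claim that it is tight in that range.

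### 5.1. A comparison with earlier arguments

OP prove their impossibility result with an expert whose usefulness is resolved at a single date, and a second expert who knows the resolution in advance. Our cap extends their second type to all paths. Obtaining the exact value requires spreading the resolution over time and ruling out lotteries based on the states.

Worst cases over dynamic information, for an agent who stops optimally, are studied by Libgober and Mu (2021) and by Koh and Sanguanmoo (2024). In the latter paper, the worst process keeps the agent indifferent about stopping, which is also the principle behind our breakthrough process. Their regulator maximizes a worst-case payoff with transfers that do not depend on outcomes, and faces no safety constraint.

Two devices in our wage rules are familiar. Crediting only new maxima of cumulative performance is the high-water mark used in fund management; see Chassang (2013) for related contracts. Giving the agent a small share of the principal's payoff, so that approximate best replies do little harm, appears in OP, in Carroll (2015), and in Dütting, Roughgarden, and Talgam-Cohen (2021). We use these devices only to pass from expected to realized utilities and to handle approximately optimal choices.

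## 6. Appendix

We write $E_t$ for the expectation conditional on the first $t$ states. Forecasts are specified at all histories, so $u_t$ and $G_t$ are defined for all $t$, whether or not the expert is still employed. Given a process and forecasts, let

$$N_t=\sum_{n\le t}d_n(u_n-E_{n-1}u_n),\qquad N^*=\sup_t|N_t|.$$

Since $|u_n|\le B$ and $\sum_n d_n^2\le1-\delta$, Doob's $L^2$ maximal inequality gives

$$E(N^*)^2\le4B^2(1-\delta),\qquad EN^*\le2B\sqrt{1-\delta}. \tag{6.1}$$

Define

$$m(\beta)=\begin{cases}g/\beta-1&\text{if }0<\beta\le\rho,\\[2pt] 1+\dfrac Mc\ln\dfrac{g(\beta+c)}{M\beta}&\text{if }\rho\le\beta\le g,\\[6pt] 1&\text{if }\beta\ge g.\end{cases}$$

By (3.1) and the definition of $k$, the first two expressions both equal $Mk/c$ at $\rho$. So $m$ is continuous, nonincreasing, and positive. The function $\max\{g/\beta,1\}-m(\beta)$ equals 1 on $(0,\rho]$, equals 0 on $[g,\infty)$, and has the derivative $-c(g-\beta)/[\beta^2(\beta+c)]$ in between. It is therefore the function in (4.2):

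$$h(\beta)=\max\{g/\beta,1\}-m(\beta)\in[0,1]. \tag{6.2}$$

### 6.1. Proof of Proposition 1

We use Propositions 2 and 3, which are proved below. Let $L\in[\varepsilon^*,\rho]$ be the claimed limit. Then $F(L)\le\min\{\sigma,L\}$. So the indemnity menu with $r=L$ is $\sigma$-safe and $(L+32B\theta)$ first best, and it has free exit.

If $\sigma>0$, then $L<\rho$, and every $r\in(L,\rho)$ satisfies $F(r)<\min\{\sigma,r\}$. For $\delta$ near 1, the limited-liability menu with this $r$ is $\sigma$-safe and $(r+32B\theta)$ first best. Letting $\delta\to1$ and then $r\downarrow L$ gives the upper bound under limited liability.

Conversely, let $0<\varepsilon<L$. If $\varepsilon<\varepsilon^*$, then $\varepsilon<F(\varepsilon)$. Otherwise $L=F^{-1}(\sigma)$, and $\sigma<F(\varepsilon)$. In both cases, $\min\{\sigma,\varepsilon\}<F(\varepsilon)$. By Proposition 3, for $\delta$ near 1 no $\sigma$-safe menu is $\varepsilon$ first best, and hence $L_\delta(\sigma)\ge\varepsilon$. ■

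### 6.2. Proof of Proposition 2

Rule (4.1) is equivalent to

$$\beta'=\frac{\beta-y}{1-z}. \tag{6.3}$$

Within a period, $x$ is constant, and the solution is as follows. Below $\rho$, $\beta$ is nondecreasing. At $\rho$, it rests if $x\ge\rho$, and moves upward if $x<\rho$. Above $\rho$, it moves monotonically, and if it falls to $\rho$ it rests there until the end of the period.

Thus $b$ is well defined and piecewise smooth, and $\beta\ge r$ throughout. Moreover, $y$ lies between $0$ and $x$. So $b$ is monotone within each period, and extends continuously to $z=1$, with $b_\infty\ge0$. Statements about derivatives below hold outside finitely many points in each period.

For $t\le\infty$, define the payoffs under the sharing rule by

$$X_t[x]=\sum_{n\le t}d_nx_n,\qquad Y_t[x]=r-b_t,\qquad U_t[x]=X_t[x]-Y_t[x].$$

We need three lemmas. The first two are deterministic.

**Lemma 1.** *If $t\le t'\le\infty$, then $U_{t'}[x]\ge U_t[x]-\delta^tF(r)$. In particular, $U_t[x]\ge-F(r)$ for all $t$.*

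*Proof.* By (6.3), the function $\int_0^z(x-y)-(1-z)F(\beta(z))$ has the derivative

$$(1-\beta/g)\,x+F(\beta)-\beta F'(\beta)(1-x/g)$$

while $\beta<\rho$. This expression is affine in $x$. At $x=g$, it equals $g-\beta+F(\beta)>0$. At $x=-c$, it equals 0, because (3.2) gives
$$\beta F'(\beta)=\beta-\frac gM\,\bigl(c+\beta-F(\beta)\bigr).$$
Once $\beta\ge\rho$, the derivative is $x-y\ge0$. The function is therefore nondecreasing, and the lemma follows from $0\le F(\beta)\le F(r)$. ■

**Lemma 2.** *Let $x$ and $\tilde x$ be sequences in $[-c,g]$ such that $\sum_{n<j\le t}d_j(\tilde x_j-x_j)\le\Delta$ whenever $0\le n\le t<\infty$. Then $Y_t[\tilde x]\le Y_t[x]+\Delta$ for all $t\le\infty$.*

*Proof.* Let $\psi(\beta)=g\ln(\beta/\rho)$ for $\beta\le\rho$, and $\psi(\beta)=\beta-\rho$ for $\beta\ge\rho$. The slope of $\psi$ is at least 1. Put $\xi(z)=(1-z)\psi(\beta(z))$. By (6.3),

$$\xi'+x=\begin{cases}g-\psi(\beta)>g&\text{if }\beta<\rho,\\ x\in[\rho,g]&\text{if }\beta\text{ rests at }\rho,\\ \rho&\text{if }\beta>\rho.\end{cases}$$

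Use tildes for the objects generated by $\tilde x$. The display shows that $\xi'+x\le\tilde\xi'+\tilde x$ wherever $\beta>\tilde\beta$.

Let $t$ be finite. Since $\Delta\ge0$, we may assume that $b_t>\tilde b_t$. Let $z^\circ$ be the last point before $z_t$ at which the two balances coincide. Then

$$Y_t[\tilde x]-Y_t[x]=b_t-\tilde b_t\le\xi(z_t)-\tilde\xi(z_t)\le\int_{z^\circ}^{z_t}(\tilde x-x)\,dz\le\Delta.$$

The last inequality holds because the integral is piecewise linear in its lower limit, with breakpoints $z_n$. The case $t=\infty$ follows by taking limits. ■

**Lemma 3.** *Let $r\in[\varepsilon^*,\rho]$, and fix a process $p$. Suppose that each $x_t\in[-c,g]$ is determined by the first $t-1$ states. Then there is a stopping time $\tau^\circ$ that maximizes $EY_\tau[x]$ and satisfies*

$$EU_{\tau^\circ}[x]\ge\sup_\tau EX_\tau[x]-r.$$

*Proof.* We omit the argument $x$. Maximizing $EY_\tau$ is the same as minimizing $Eb_\tau$. Let $J_t=\inf_{\tau\ge t}E_tb_\tau$. Then

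$$J_t=\min\{b_t,\ E_tJ_{t+1}\},\qquad 0\le b_t-J_t\le M\delta^t.$$

Let $\tau^\circ$ be the first $t$ such that $J_t=b_t$, or $\infty$ if there is none. The process $J_{t\wedge\tau^\circ}$ is a bounded martingale that converges to $b_{\tau^\circ}$. So $Eb_{\tau^\circ}=J_0$, and $\tau^\circ$ is optimal.

The balance $b_{t+1}$ is known after $t$ states, so $J_t\le\min\{b_t,b_{t+1}\}$. Since $b$ is monotone within a period,

$$0\le J_t\le b(z)\quad\text{for all }z\in[z_t,z_{t+1}]. \tag{6.4}$$

Define

$$\Psi(z,J)=\max\{g(1-z),\,b(z)\}-J\,m(\beta(z)).$$

By (6.2), $\Psi=b\,h(\beta)+(b-J)\,m(\beta)$. Hence

$$\Psi(z,J)\ge0\ \text{ if }J\le b(z),\qquad \Psi(z,b(z))\le b(z). \tag{6.5}$$

We claim that

$$x+\frac{\partial\Psi}{\partial z}(z,J)\le0\quad\text{whenever }0\le J\le b(z). \tag{6.6}$$

Where $\beta\ge g$, we have $\Psi=b-J$ and $b'=-x$, so (6.6) holds with equality. Where $\beta<g$, (6.3) gives

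$$x+\frac{\partial\Psi}{\partial z}=-(g-x)+\frac Jb\,Q,\qquad Q=-m'(\beta)\,\beta\,(\beta-y),$$

with $Q=0$ while $\beta$ rests at $\rho$. Since $g-x\ge0$ and $J/b\in[0,1]$, it suffices to show that $Q\le g-x$. If $\beta<\rho$, then $Q=g-x$. If $\rho<\beta<g$, then

$$g-x-Q=g-x-\frac{M(\beta-x)}{\beta+c}=\frac{(g-\beta)(x+c)}{\beta+c}\ge0.$$

This proves (6.6). By (6.4), we may integrate it over period $t+1$ with $J=J_t$, which gives

$$X_{t+1}+\Psi(z_{t+1},J_t)\le X_t+\Psi(z_t,J_t).$$

The function $\Psi(z_{t+1},\cdot)$ is affine and decreasing, and its coefficients are known after $t$ states. Since $E_tJ_{t+1}\ge J_t$, it follows that $X_t+\Psi(z_t,J_t)$ is a supermartingale. It is bounded, and by (6.5) it is at least $X_t$.

Take any stopping time $\tau$. On the event $\{\tau>\tau^\circ\}$, optional stopping and (6.5) give

$$E_{\tau^\circ}X_\tau\le X_{\tau^\circ}+\Psi(z_{\tau^\circ},b_{\tau^\circ})\le X_{\tau^\circ}+b_{\tau^\circ}=U_{\tau^\circ}+r.$$

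On the event $\{\tau\le\tau^\circ\}$, we use $r\ge\varepsilon^*$, which implies that $\delta^\tau F(r)\le\delta^\tau r\le b_\tau$. By Lemma 1,

$$X_\tau=U_\tau+r-b_\tau\le U_{\tau^\circ}+r.$$

Taking expectations over the two events proves the lemma. ■

We now turn to the two menus. Given a choice, let $x_t=v_t-c$, and note that $X=X_\tau[x]-D_\tau$. Under the limited-liability rule,

$$Y=Y_\tau[x]+\theta U_\tau[x],\qquad U=(1-\theta)U_\tau[x]-D_\tau. \tag{6.7}$$

Under the indemnity rule,

$$Y=Y_\tau[x]+\theta U_\tau[x]-D_\tau,\qquad U=(1-\theta)U_\tau[x]. \tag{6.8}$$

Under the limited-liability rule, wages lie in $[0,M]$, and $D_\tau\le B\theta+B(1-\delta)\le2B\theta$. Both safety claims now follow from Lemma 1.

To bound regret, fix a type $p$, and let $\bar x_t=\mu_t-c$. Apply Lemma 3 to $\bar x$, and put $R=EY_{\tau^\circ}[\bar x]$. Then $EU_{\tau^\circ}[\bar x]\ge V(p)-r$. By (6.1), $EN^*\le2B\theta^2$ for any forecasts.

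Consider first an arbitrary choice. Since $E_{j-1}u_j\le\mu_j$ and $\mu_j\ge0$, for $n\le t$ we have

$$K_t-K_n\le\max_{n\le j\le t}(G_j-G_n)\le\sum_{n<j\le t}d_j\mu_j+2N^*.$$

By Lemma 2, $Y_\tau[x]\le Y_\tau[\bar x]+2N^*$. Also, $EY_\tau[\bar x]\le R$. Under either rule, therefore,

$$EY\le R+4B\theta^2+\theta EU_\tau[x]. \tag{6.9}$$

Consider next truthful forecasts with exit at $\tau^\circ$. Now $G_t=\sum_{n\le t}d_n\mu_n+N_t$, and the sum is nondecreasing in $t$. Hence

$$\Bigl|K_t-\sum_{n\le t}d_n\mu_n\Bigr|\le N^*,\qquad D_t\le2N^*.$$

It follows that $X_t[x]\ge X_t[\bar x]-N^*$ and, by Lemma 2, that $Y_t[x]\ge Y_t[\bar x]-2N^*$. Since $Y_t+\theta U_t=(1-\theta)Y_t+\theta X_t$, the expert's rent in the absence of dismissal is at least

$$Y_{\tau^\circ}[\bar x]+\theta U_{\tau^\circ}[\bar x]-4N^*.$$

Dismissal requires $2N^*>B\theta$. By (6.1) and Markov's inequality, this has probability at most $16\theta^2$. Dismissal costs the expert at most $M\le B$. So this choice yields an expected rent of at least

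$$R+\theta\,(V(p)-r)-24B\theta^2. \tag{6.10}$$

Let $\lambda=B\theta^2$. By (6.9) and (6.10), every $\lambda$ incentive compatible choice satisfies

$$EU_\tau[x]\ge V(p)-r-29B\theta.$$

Finally, $U_\tau[x]\le g\le B$, so (6.7) and (6.8) both imply that $U\ge U_\tau[x]-3B\theta$. Hence $EU\ge V(p)-r-32B\theta$. ■

### 6.3. Proof of Proposition 3

Since $F(r)>\sigma\ge0$, we can fix $q\in(r,\rho)$ such that $F(q)>\sigma$. Consider a $\sigma$-safe menu with regret at most $r$. We derive a contradiction for all $\delta$ above a threshold that does not depend on the menu.

Safety gives $Y\le X+\sigma\le g+\sigma$, so $\lambda$ incentive compatible choices exist for every $\lambda>0$. The regret bound continues to hold when $\lambda$ is lowered.

*Step 1: The cap.* Every choice of type $p$ satisfies $EX\le V(p)$. So, for small $\lambda$, his $\lambda$ incentive compatible choices satisfy $EY\le r$, and all his choices satisfy $EY\le r+\lambda$. Apply this to the type concentrated on a single sequence of states, and let $\lambda\to0$. We obtain

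$$Y\le r\quad\text{for every choice and every sequence of states.} \tag{6.11}$$

*Step 2: The breakthrough time.* Run the sharing rule with the initial balance $q$ and $x\equiv-c$. The resulting balance does not depend on $\delta$. With $\zeta=1-(q/\rho)^{g/M}$, it is

$$b(z)=\begin{cases}q\,(1-z)^{-c/g}&\text{if }z\le\zeta,\\ q-F(q)+cz&\text{if }z\ge\zeta.\end{cases}$$

The ratio $\beta$ increases without bound and equals $\rho$ at $\zeta$. Let $\bar\zeta\in(\zeta,1)$ be the point at which it equals $g$.

Let $Z$ be a random variable with values in $(0,1)\cup\{\infty\}$, such that $\Pr(Z>z)=q/b(z)$ for $z\in[0,1]$. A breakthrough at $Z$ produces the surplus $g(1-Z)-cZ=g-MZ$. The value of waiting for a breakthrough until $z$ is therefore

$$\Phi(z)=E\left[(g-MZ)\mathbf 1_{Z\le z}-cz\,\mathbf 1_{Z>z}\right].$$

Differentiating gives $\Phi'=(q/b)(g\,b'/\beta-c)$. This is zero before $\zeta$ and negative after $\bar\zeta$. In between, it equals

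$$\frac{qc\,(g-\beta)}{b\beta}=-q\,\frac{d}{dz}h(\beta(z)).$$

Since $h(\rho)=1$ and $h(g)=0$,

$$\Phi=0\ \text{ on }[0,\zeta],\qquad \max\Phi=\Phi(\bar\zeta)=q. \tag{6.12}$$

Put $\gamma=q(F(q)-\sigma)/(q+c)\in(0,q)$. For $z\in[\zeta,1]$,

$$q\Pr(Z\le z)+(\sigma-cz)\Pr(Z>z)=-\frac{q\,(F(q)-\sigma)}{b(z)}\le-\gamma. \tag{6.13}$$

*Step 3: A family of types.* Let $P^0$ be the law of the process $(p^0_t)$ from Assumption 2(b). Fix $C\ge1$, and let $\nu$ be a probability measure on sequences of states such that $\nu\le CP^0$. Draw a sequence $\omega$ from $\nu$, independently of $Z$. Define the states recursively by

$$s_t=\begin{cases}\omega_t&\text{if }z_t<Z,\\ s_t^*&\text{if }z_t\ge Z,\end{cases}$$

where $s_t^*$ is evaluated at the history $(s_1,\dots,s_{t-1})$. Let $p^\nu$ be the resulting process, defined arbitrarily after histories of probability zero. We claim that

$$\liminf_{\delta\to1}\ \inf_{\nu\le CP^0}V(p^\nu)\ge q. \tag{6.14}$$

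Say that period $t$ is *starred* along a sequence if its state is $s_t^*$. Under $p_t^0$, the action $a_t^*$ has a nonpositive expected utility, so $p_t^0[s_t^*]\le\pi:=B/(B+M)$. Therefore, any $n$ given consecutive periods are all starred along $\omega$ with $\nu$-probability at most $C\pi^n$.

Fix $n$, and let $T$ be the first period with $z_T\ge\bar\zeta$. Consider the following policy, which uses only observed states. Take the action $a_t^*$ if $t>n$ and the preceding $n$ periods were starred, and take the default action otherwise. If periods $T+1,\dots,T+n$ are all starred, never stop. Otherwise, stop after period $T+n$. The expected surplus of this policy is a lower bound on $V(p^\nu)$.

Utility can be negative only if $a_t^*$ is taken while $z_t<Z$. The total expected discounted loss in such periods is at most $BC\pi^n$. Set this loss aside.

If $Z\le\bar\zeta$, the policy never stops, and it earns $M$ in all but at most the first $n$ of the periods with $z_t\ge Z$. Its surplus is then at least $g-MZ-Mn(1-\delta)$.

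If $Z>\bar\zeta$ and the policy stops, its surplus is at least $-c\bar\zeta-c(n+1)(1-\delta)$.

The remaining event is that $Z>\bar\zeta$ and the policy does not stop. On this event the surplus is at least $-c$. The event has probability at most $C\pi^n+\kappa$, where $\kappa=\Pr\bigl(\bar\zeta<Z\le\bar\zeta+(n+1)(1-\delta)\bigr)$.

Altogether,

$$V(p^\nu)\ge\Phi(\bar\zeta)-(B+c)C\pi^n-M(n+1)(1-\delta)-c\kappa.$$

Letting $\delta\to1$ and then $n\to\infty$ proves (6.14).

*Step 4: Early and late deadlines.* Fix any choice. Let $\tau(\omega)$ be its stopping time along the sequence $\omega$, and put $z(\omega)=z_{\tau(\omega)}$, where $z_\infty=1$. Let
$$\Lambda=\{\omega:z(\omega)>\zeta\}$$
be the set of sequences with a late deadline.

Let $N^*(\omega)$ be as in (6.1), computed for the chosen forecasts and the process $P^0$. No action has a positive expected utility under $p_t^0$, so $G_t(\omega)\le N^*(\omega)$ for all $t$. Put $\Delta(\omega)=N^*(\omega)+M(1-\delta)$. By (6.1),

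$$E^\nu\Delta\le3BC\sqrt{1-\delta}. \tag{6.15}$$

We now evaluate the choice under $p^\nu$, conditional on $\omega$.

If $Z>z(\omega)$, the realized states coincide with $\omega$ throughout the relationship. Then $X\le\Delta(\omega)-cz(\omega)$, and safety gives $Y\le\Delta(\omega)+\sigma-cz(\omega)$.

If $Z\le z(\omega)$, let $t\ge0$ be the last index with $z_t<Z$. The realized states coincide with $\omega$ through period $t$, and the expert works at least that long. Hence

$$X\le G_t(\omega)-cz_t+g(1-z_t)\le\Delta(\omega)+g-MZ.$$

In this case we bound the rent by $Y\le q$, using (6.11).

Integrating over $Z$, and using (6.12) and (6.13), we obtain

$$E[X\mid\omega]\le q\,\mathbf 1_\Lambda(\omega)+\Delta(\omega), \tag{6.16}$$

$$E[Y\mid\omega]\le-\gamma+\Delta(\omega)\quad\text{for }\omega\in\Lambda. \tag{6.17}$$

*Step 5: Rents exceed the cap.* Put

$$\eta=\frac{q-r}{4},\qquad \alpha=\frac{\gamma\eta}{4q}<\eta.$$

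Fix an integer $\ell>r/\alpha$, and let $C=(q/\alpha)^\ell$. These constants depend neither on $\delta$ nor on the menu. By (6.14) and (6.15), there is a $\overline\delta<1$ such that for all $\delta>\overline\delta$, all $\nu\le CP^0$, and all choices,

$$V(p^\nu)\ge q-\eta,\qquad E^\nu\Delta\le\alpha.$$

Fix such a $\delta$, and a $\lambda\le\alpha$ for which the regret bound holds. Let $R(\nu)$ be the supremum of the expected rent of type $p^\nu$ over all choices. The option of never working and (6.11) give $0\le R(\nu)\le r$.

Take $\nu\le CP^0$ and a $\lambda$ incentive compatible choice of type $p^\nu$. Then $EY\ge R(\nu)-\alpha\ge-\alpha$. By the regret bound and (6.16),

$$3\eta\le V(p^\nu)-r\le EX-EY\le q\,\nu(\Lambda)+2\alpha,$$

so $\nu(\Lambda)\ge\eta/q$. By (6.17), $E[Y\mathbf 1_\Lambda]\le-\gamma\eta/q+\alpha=-3\alpha$. Consequently,

$$E[Y\mathbf 1_{\Lambda^c}]\ge R(\nu)+2\alpha. \tag{6.18}$$

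Since $Y\le q$, this implies that $\nu(\Lambda^c)\ge\alpha/q$.

Let $\nu'=\nu(\,\cdot\mid\Lambda^c)$, so that $\nu'\le(q/\alpha)\nu$. Type $p^{\nu'}$ can select the same contract and announce the same forecasts. Because $Z$ is independent of $\omega$, his expected rent is then the left-hand side of (6.18) divided by $\nu(\Lambda^c)$. Hence

$$R(\nu')\ge R(\nu)+2\alpha.$$

Start from $\nu_0=P^0$, and repeat this construction. Since $\nu_j\le(q/\alpha)^jP^0\le CP^0$ for $j\le\ell$, it can be carried out $\ell$ times. It yields $R(\nu_\ell)\ge2\ell\alpha>r$, a contradiction. ■
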